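\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\rf}{\boldsymbol{\omega}}
\newcommand{\bvphi}{\boldsymbol{\varphi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mrdam}{\textsf{MrDAM}}
\newcommand{\drdam}{\textsf{DrDAM}}

\title{Random-Feature Dense Associative Memory at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

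\begin{document}
\maketitle

\begin{abstract}
Random features allow a Dense Associative Memory to be stored in a number of weights that does not grow with the number of memories. For $Y$ features in dimension $D$, Hoover et al.\ bounded the divergence between this network and the exact one by $\sqrt{D/Y}$ times a factor that grows faster than exponentially with the number of layers $L$. In this work we determine the true growth of this factor, and then remove it. For gradient descent with step size $\eta$ and inverse temperature $\beta$, we reduce the factor to $\eta\sum_{j<L}(1-\eta+\eta\beta/4)^j$ and prove a matching lower bound for every $\beta>4$. Our main result is that an arbitrarily small amount of thermal noise eliminates the dependence on depth. At temperature $\tau$, the outputs of the two networks are within $\tilde O(e^{\beta/2}\tau^{-3/2}\sqrt{D/Y})$ in total variation, for all depths, all queries and all sets of memories. No separation, convexity or mixing assumption is needed. The proof rests on a sharp perturbation bound for reversible Markov chains that is uniform in time and involves no spectral gap.
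\end{abstract}

\section{Introduction}

An associative memory answers a query by letting it descend an energy landscape whose minima encode the stored patterns \cite{hopfield}. Dense Associative Memories (DenseAMs) use sharply peaked energies to hold many patterns \cite{krotov,demircigil,ramsauer}. For memories $\bxi^1,\dots,\bxi^K\in\R^D$ and inverse temperature $\beta$, a standard choice of energy and update is
\begin{equation}\label{eq:energy}
E(\bx)=-\frac1\beta\log\sum_{\mu=1}^K e^{-\frac\beta2\|\bx-\bxi^\mu\|^2},
\qquad
\bx^{(t+1)}=\bx^{(t)}-\eta\nabla E(\bx^{(t)}).
\end{equation}
This \textbf{memory representation} (\mrdam) keeps every pattern. Hoover, Chau, Strobelt, Ram and Krotov \cite{hoover} introduced a \textbf{distributed representation} (\drdam), which keeps only the sum of the patterns' random feature vectors and descends the resulting approximate energy. Their main theorem \cite[Theorem 2]{hoover} compares the outputs of the two networks after $L$ layers, starting from the same query $\bx$. If $Y$ features approximate the kernel to within $C_1\sqrt{D/Y}$, it gives
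\begin{equation}\label{eq:old}
\|\bx^{(L)}-\hat\bx^{(L)}\|\le 2C_1Ke^{\beta E(\bx)}\sqrt{D/Y}\cdot
\eta L\sum_{j=0}^{L-1}\bigl(\eta L(1+2K\beta e^{\beta/2})\bigr)^j .
\end{equation}

At a fixed step size the last factor grows like $L^L$. The corollary in \cite{hoover} controls it by taking $\eta L<(1+2K\beta e^{\beta/2})^{-1}$. Gradients have norm at most one in their setting, so the query then barely moves. An associative memory, however, is meant to run until it settles. This leads to our question: \emph{can a fixed number of random features reproduce the dynamics of a DenseAM, however long it runs and whatever it stores?}

For noise-free descent the answer is no. It becomes yes once the same update is run at a positive temperature, however small.

\paragraph{Contributions:}
\begin{itemize}
\item For noise-free descent we replace the last factor of \eqref{eq:old} by $\Lambda_L=\eta\sum_{j<L}(1-\eta+\eta\beta/4)^j$, which does not involve $K$ (Theorem~\ref{thm:free}). For every $\beta>4$ the resulting bound is tight jointly in $L$, $D$ and $Y$ (Proposition~\ref{prop:tight}). We also show that no depth-free bound holds even for a random query (Proposition~\ref{prop:ring}).
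\item We prove a divergence bound with no dependence on $L$ or $K$ for a thermal version of the update (Theorem~\ref{thm:main}). The features and the stored weights are those of \cite{hoover}, the rate $\sqrt{D/Y}$ is preserved, and the cost is polynomial in $1/\tau$. The update reduces to \eqref{eq:energy} as the temperature $\tau$ tends to zero.
\item We derive this from a general result (Theorem~\ref{thm:markov}). Changing the edge weights of a reversible Markov chain by factors $e^{\pm\epsilon}$ changes its law at every time by $O(\epsilon\sqrt{1+\log M})$, where $M$ bounds the initial density. This order is optimal.
\end{itemize}

Random Fourier features are due to Rahimi and Recht \cite{rahimi}, and uniform bounds for them and their derivatives appear in \cite{sriperumbudur}. Recent work speeds up their evaluation \cite{mahabadi} and predicts the quality of one-shot retrieval from finite-feature memories \cite{zhang}. Nearly optimal coresets for attention \cite{liberty,cohen} give another way to compress the map in \eqref{eq:energy}. These results concern a single evaluation and do not address how errors build up over layers.

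For noisy dynamics there are two standard ways to control this build-up. Comparing the laws of whole paths \cite{dalalyan} gives a bound that grows like $\sqrt L$. Perturbation theory for ergodic chains \cite{mitrophanov,rudolf} is uniform in time but pays for the mixing time. On a landscape with several wells that time is typically exponential in $1/\tau$, and a memory is useful precisely because it mixes slowly. The earlier results closest to Theorem~\ref{thm:markov} are the stability estimates for symmetric diffusion semigroups of Chen, Qian, Hu and Zheng \cite{cqhz}. In the opposite direction, bounded changes of edge weights can alter the order of the mixing time \cite{ding,hermon}. Our proof borrows the analyticity of symmetric Markov semigroups \cite{stein,liskevich}, analytic de-Poissonization \cite{jacquet}, and the use of entropy increments in \cite{bdky}.

We know of no earlier improvement of \eqref{eq:old}, and of no earlier total variation bound of the form given in Theorem~\ref{thm:markov}.

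\section{Technical background}

We use the normalization of \cite{hoover}:
\begin{itemize}
\item[(A1)] All memories and queries lie in the cube $\X=[0,1/\sqrt D]^D$, which has diameter one.
\end{itemize}
Throughout, $\beta\ge1$ and $0<\eta\le1$. The restriction on $\beta$ is mild, since for $\beta<4$ the energy is strictly convex and has a single minimum. Let $\B_r\supset\X$ be the closed ball of radius $\frac12+r$ with the same center as $\X$. The letter $C$ denotes absolute constants that may change from line to line. We write
\[
f(\bx)=\frac1K\sum_{\mu=1}^Ke^{-\frac\beta2\|\bx-\bxi^\mu\|^2},\qquad
\Phi(\bx)=\bx-\eta\nabla E(\bx),\qquad
a=1-\eta+\frac{\eta\beta}4,\qquad
\Lambda_L=\eta\sum_{j=0}^{L-1}a^j .
\]
The factor $Ke^{\beta E(\bx)}$ in \eqref{eq:old} equals $1/f(\bx)$, and it is at most $e^{\beta/2}$ on $\X$.

\subsection{Random Features for the Energy}

Draw $\rf^1,\dots,\rf^Y$ independently from $\mathcal N(0,I_D)$. Let $\bvphi(\bx)\in\R^{2Y}$ have the entries $Y^{-1/2}\cos(\sqrt\beta\ip{\rf^\alpha}{\bx})$ and $Y^{-1/2}\sin(\sqrt\beta\ip{\rf^\alpha}{\bx})$. \drdam{} stores $\bT=\sum_\mu\bvphi(\bxi^\mu)$ and uses
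\[
\hat f(\bx)=\frac1K\ip{\bvphi(\bx)}{\bT},\qquad
\hat E(\bx)=-\frac1\beta\log\bigl(K\hat f(\bx)\bigr),\qquad
\hat\Phi(\bx)=\bx-\eta\nabla\hat E(\bx).
\]
Where $\hat f\le0$ we set $\hat E=+\infty$, and a state at such a point stays there. Our upper bounds use only the following property of the smooth function $\hat f$:
\begin{itemize}
\item[(A2)] $|\hat f-f|\le\Delta$ and $\|\nabla\hat f-\nabla f\|\le\sqrt\beta\,\Delta$ everywhere on $\B_1$.
\end{itemize}
It follows from a standard chaining argument (compare \cite{sriperumbudur}), which we include for completeness.

\begin{proposition}\label{prop:rf}
Let $\delta\in(0,1)$, $D_*=D\log(e+\beta)+\log(1/\delta)$ and $Y\ge D_*$. With probability at least $1-\delta$, (A2) holds with $\Delta=C\sqrt{D_*/Y}$, simultaneously for all $K$ and all sets of memories in $\X$.
\end{proposition}

The proof of \eqref{eq:old} in \cite{hoover} uses a surrogate gradient built from an additional $Y\times D$ matrix, and it assumes nonnegative kernel estimates. We analyze $\nabla\hat E$ itself, which is what their algorithm computes. This is why (A2) includes the gradient.

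\section{\drdam{} at Every Depth}

We begin with the noise-free outputs $\bx^{(L)}=\Phi^L(\bx)$ and $\hat\bx^{(L)}=\hat\Phi^L(\bx)$. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:free}
Assume (A1) and (A2), and put $\epsilon=6e^6Ke^{\beta E(\bx)}\Delta$. If $\epsilon\max\{1,\Lambda_L\}\le1$, then
\begin{equation}\label{eq:free}
\|\bx^{(L)}-\hat\bx^{(L)}\|\le\epsilon\,\Lambda_L .
\end{equation}
\end{theorem}

The hypothesis asks that the gradient error and the final bound do not exceed the diameter of $\X$. Since $\Lambda_L=\sum_{j=1}^L\binom Lj\eta^j(\beta/4-1)^{j-1}$, this factor is never larger than the last factor of \eqref{eq:old}. For $\beta<4$ it is at most $4/(4-\beta)$ at every depth. For $\beta>4$ it is at most $e^{(\beta/4-1)\eta L}/(\beta/4-1)$, and \S\ref{sec:eval} shows that $\Lambda_L$ cannot be reduced. To go further we must add noise.

\paragraph{Thermal layers.}
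Fix a temperature $\tau>0$, unrelated to $\beta$, and set
\[
\B=\B_{1/\beta},\qquad \sigma^2=2(1+a)^2\eta\tau .
\]
Let $q(\by,\cdot)$ be the density of $\mathcal N(\Phi(\by),\sigma^2I_D)$ conditioned on $\B$, and let $W(\by,\by')=e^{-E(\by)/\tau}q(\by,\by')$. A thermal layer takes a noisy gradient step, as in Langevin sampling \cite{roberts}, and accepts it by Barker's logistic rule \cite{barker}.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm 1:} Energy descent at temperature $\tau$ from a query $\bx$.
\begin{enumerate}
\item Draw $\by$ uniformly from the ball of radius $\tau$ around $\bx$.
\item Repeat $L$ times: draw $\by'\sim q(\by,\cdot)$, and set $\by\gets\by'$ with probability
\[
\frac{W(\by',\by)}{W(\by,\by')+W(\by',\by)} .
\]
\item Return $\bx^{(L)}_\tau=\by$.
\end{enumerate}
\end{minipage}}
\end{center}

\drdam{} runs the same procedure with $\hat E$ and $\hat\Phi$, and returns $\hat\bx^{(L)}_\tau$. Each layer evaluates the energy and its gradient at one new point. The vector $\bT$ and the rule for adding memories are unchanged. Our choice of $\sigma$ makes ordinary descent the zero-temperature limit, with the same step size and depth:

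\begin{proposition}\label{prop:limit}
Under (A1), for every $\bx$ and $L$, $\bx^{(L)}_\tau\to\bx^{(L)}$ in probability as $\tau\to0$.
\end{proposition}

We can now state the main result. Here $\TV$ is the total variation distance between the laws of the outputs, with the features held fixed.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let $\tau\in(0,1]$ be small enough that $\beta D\tau\log(3/\tau)\le1$. Then for every query $\bx\in\X$,
\begin{equation}\label{eq:main}
\sup_{L\ge0}\ \TV\bigl(\bx^{(L)}_\tau,\hat\bx^{(L)}_\tau\bigr)\le C\,e^{\beta/2}\,\tau^{-3/2}\Delta .
\end{equation}
Moreover, for every $L$,
\begin{equation}\label{eq:local}
\TV\bigl(\bx^{(L)}_\tau,\hat\bx^{(L)}_\tau\bigr)\le C\,Ke^{\beta E(\bx)}\,\tau^{-3/2}\Delta+2Le^{-1/(\beta\tau)} .
\end{equation}
\end{theorem}

The bound \eqref{eq:main} does not depend on (i)~the number of layers, (ii)~the step size, (iii)~the number or arrangement of the memories, or (iv)~the position of the query, which may lie on the boundary between two basins. The bound \eqref{eq:local} keeps the query-dependent factor of \eqref{eq:old} for exponentially many layers. Both bounds control the change in the probability of any retrieval outcome. They also control the Euclidean divergence: $\B$ has diameter at most $3$, so for each $L$ the outputs can be coupled with $\EE\|\bx^{(L)}_\tau-\hat\bx^{(L)}_\tau\|\le3\TV$. Substituting Proposition~\ref{prop:rf} gives a feature count.

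\begin{corollary}\label{cor:count}
Let $\tau$ be as in Theorem~\ref{thm:main}, let $\epsilon\in(0,1)$, and take $Y\ge Ce^{\beta}D_*/(\tau^3\epsilon^2)$. With probability at least $1-\delta$ over the features, $\TV(\bx^{(L)}_\tau,\hat\bx^{(L)}_\tau)\le\epsilon$ for all sets of memories and all queries in $\X$, all $\eta\in(0,1]$ and all $L$.
\end{corollary}

The noise and the divergence can vanish together. For large $Y$, the choice $\tau=Y^{-1/6}$ gives the bound $Ce^{\beta/2}\sqrt{D_*}\,Y^{-1/4}$ at every depth.

The reason errors do not accumulate is that \drdam{} has an energy function of its own. Both thermal networks are therefore reversible Markov chains, and such chains are stable in the following sense. A Markov kernel $Q$ is reversible for a probability measure $\pi$ if its \emph{edge measure} $\nu(dx,dy)=\pi(dx)Q(x,dy)$ is symmetric. The edge measure includes any mass on the diagonal.

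\begin{theorem}\label{thm:markov}
Let $Q$ and $\hat Q$ be Markov kernels on a standard Borel space, reversible for $\pi$ and $\hat\pi$. Suppose that their edge measures satisfy $\hat\nu\propto e^{v}\nu$ for a symmetric function $v$ with $|v|\le\epsilon$. Then for every initial law $\pi_{\rm in}\le M\pi$,
\[
\sup_{L\ge0}\ \TV\bigl(\pi_{\rm in}Q^L,\pi_{\rm in}\hat Q^L\bigr)\le C\epsilon\sqrt{1+\log M}.
\]
\end{theorem}

The chains need not be irreducible or aperiodic. In our application $M$ can be exponentially large in $1/\tau$, so the logarithm is essential. The theorem also covers the classical stochastic dynamics of binary neurons, for which only the values of the kernel need to be approximated.

\begin{corollary}\label{cor:glauber}
Assume (A1), $|\hat f-f|\le\Delta$ on $\X$, and $0<\tau\le1/\beta$. Consider Glauber dynamics on $\{0,1/\sqrt D\}^D$: flip a uniformly random coordinate of $\by$ to obtain $\by'$, and accept with probability $1/(1+e^{(E(\by')-E(\by))/\tau})$. From any common initial state and after any number of steps, the laws under $E$ and $\hat E$ differ in total variation by at most $Ce^{\beta/2}(\beta\tau)^{-1}\sqrt{D+1/\tau}\;\Delta$.
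\end{corollary}

\section{Evaluation of the bounds}\label{sec:eval}

\subsection{Is the factor $\Lambda_L$ necessary without noise?}

It is necessary even for two memories.

\begin{proposition}\label{prop:tight}
Fix $\beta>4$ and $\eta\in(0,1]$. There is $c=c(\beta,\eta)>0$ with the following property. Let $D\ge2$, store two opposite corners of $\X$, and let $Y\ge Y_0(\beta,D)$. With probability at least $1/2$, for all $L\ge1$,
\[
\sup_{\bx\in\X}\ \max_{t\le L}\|\bx^{(t)}-\hat\bx^{(t)}\|\ge c\min\bigl\{1,\ \Lambda_L\sqrt{D/Y}\bigr\}.
\]
\end{proposition}

Since $\Lambda_t$ increases with $t$, this matches Theorem~\ref{thm:free}.

\subsection{Would a random query be enough?}

The bad queries in Proposition~\ref{prop:tight} lie near a basin boundary, so one might hope to perturb the query once and leave the layers deterministic. This fails, because all queries but one can be bad.

\begin{proposition}\label{prop:ring}
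Let $D=2$, $\beta>16$ and $\eta\in(0,1]$. There is $c=c(\beta)>0$ such that, for every sufficiently large $Y$, some set of memories in $\X$ has the following property. For every query other than the center of $\X$, with probability at least $1/2$,
\[
\limsup_{L\to\infty}\|\bx^{(L)}-\hat\bx^{(L)}\|\ge c .
\]
\end{proposition}

Theorem~\ref{thm:main} applies to the memories in both propositions.

\subsection{Can the bound for Markov chains be improved?}

Its order is optimal. On $\{0,\dots,2n\}$, give weight $2^i$ to the edge $\{i,i+1\}$ and to the loop at $i$. Start the walk at $n$, so that $\log M=\Theta(n)$, and run it for $n$ steps. Multiplying all loop weights by $e^\epsilon$ changes the mean of the i.i.d.\ increments from $1/5$ to $1/(3+2e^\epsilon)$. Take $\epsilon=t/\sqrt n$ with $t\in(0,1]$ fixed. By the central limit theorem, the total variation distance for large $n$ is at least an absolute constant times $t$, and $t=\Theta(\epsilon\sqrt{\log M})$.

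\section{Conclusion}

We have determined how the worst-case divergence between \mrdam{} and \drdam{} depends on depth. Without noise it is bounded for $\beta<4$, and for $\beta>4$ it grows like $\Lambda_L$ until it reaches a constant. At any small positive temperature it is $O(\sqrt{D/Y})$ at all depths, with a prefactor polynomial in $1/\tau$. The second result uses only the closeness of the two energies and of their gradients, so the same argument can be applied to other ways of compressing an energy.

\appendix

\section{Limitations}

(i)~Theorem~\ref{thm:main} compares the laws of the outputs at each depth. It does not say that two runs driven by the same noise stay close. (ii)~Its proof needs the acceptance step, which provides reversibility. (iii)~We do not know the optimal power of $1/\tau$. Since $\tau\le1/(\beta D)$, Corollary~\ref{cor:count} asks for at least order $D^4$ features, so Theorem~\ref{thm:free} is the better guarantee for shallow networks. (iv)~The lower bounds treat $\beta$ as a constant and take $Y$ large. (v)~We report no experiments.

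\section{Detailed Proofs}\label{app:proofs}

\subsection{Details for Proposition~\ref{prop:rf}}

\begin{proof}
Let $k(\bz)=e^{-\|\bz\|^2/2}$ and $\hat k(\bz)=\frac1Y\sum_\alpha\cos\ip{\rf^\alpha}{\bz}$, so that $\EE\hat k=k$. For $\by\in\B_1$, the values $f(\by)$ and $\hat f(\by)$ are averages of $k$ and $\hat k$ over the points $\sqrt\beta(\by-\bxi^\mu)$, which have norm at most $2\sqrt\beta$. It suffices to bound $\hat k-k$ and its gradient on the ball of that radius.

Take a $\frac12$-net $U$ of the unit sphere with $|U|\le5^D$. The norm of a vector is at most twice its largest inner product with a point of $U$. Let $F_\bz(\rf)$ be either $\cos\ip\rf\bz$, or $\ip\rf\bu\sin\ip\rf\bz$ for some $\bu\in U$. Both $|F_\bz|$ and $|F_\bz-F_{\bz'}|/\|\bz-\bz'\|$ are bounded by a product of at most two absolute values of standard Gaussians, so they have bounded subexponential norm. By Bernstein's inequality, the empirical mean of $F_\bz$, or of the difference quotient, is within $\psi(t)=C(\sqrt{t/Y}+t/Y)$ of its expectation except with probability $2e^{-t}$.

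For $j\ge0$, choose a $2^{-j}$-net of the ball with at most $(1+2^{j+2}\sqrt\beta)^D$ points. Link each point of level $j\ge1$ to a point of level $j-1$ within distance $2^{1-j}$. Apply Bernstein's inequality with $t_j=C'(j+1)D_*$ to all points of level $0$, all links of level $j$, and all choices of $F$. For a large absolute constant $C'$, the failure probabilities sum to at most $\delta$. Summing along links and using continuity, the deviation at every $\bz$ is at most $\psi(t_0)+\sum_{j\ge1}2^{1-j}\psi(t_j)\le C\sqrt{D_*/Y}$.
\end{proof}

\subsection{Details for Theorem~\ref{thm:free}}

The first lemma follows from the well-known covariance formula for the Hessian (see, for example, \cite{ramsauer}).

\begin{lemma}\label{lem:land}
We have $\nabla^2E\preceq I$ everywhere, $\|\nabla E\|\le1$ on $\X$, and $\|\nabla E\|\le2$ on $\B_1$. The map $\Phi$ is $a$-Lipschitz, and it maps $\X$ and each $\B_r$ into itself. For all $\by,\be\in\R^D$,
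\begin{equation}\label{eq:descent}
E(\Phi(\by)-\eta\be)\le E(\by)+\frac\eta2\bigl(\|\be\|^2-\|\nabla E(\by)\|^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbf m(\by)\in\X$ and $\Sigma(\by)$ be the mean and covariance of the memories under weights proportional to $e^{-\beta\|\by-\bxi^\mu\|^2/2}$. Then $\nabla E=\by-\mathbf m$ and $\nabla^2E=I-\beta\Sigma$. A random variable confined to an interval of length one has variance at most $1/4$, so $0\preceq\Sigma\preceq I/4$. Thus $\Phi=(1-\eta)\by+\eta\mathbf m$ has a symmetric Jacobian with eigenvalues in $[1-\eta,a]$. This gives all the claims except \eqref{eq:descent}. For that, put $\mathbf g=\nabla E(\by)$. Since $\eta^2\le\eta$, the left side is at most $E(\by)-\eta\ip{\mathbf g}{\mathbf g+\be}+\frac\eta2\|\mathbf g+\be\|^2$, which equals the right side.
\end{proof}

\begin{lemma}\label{lem:err}
Assume (A2). If $\by\in\B_1$ and $\Delta/f(\by)\le\gamma\le1/2$, then at $\by$,
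\[
|\hat E-E|\le2\gamma/\beta,\qquad
\|\nabla\hat E-\nabla E\|\le2\gamma\bigl(\beta^{-1/2}+\|\nabla E\|\bigr)\le6\gamma .
\]
\end{lemma}

\begin{proof}
We have $|\hat f/f-1|\le\gamma$, which gives the first bound and $\hat f\ge f/2$. The second follows from the identity
\[
\nabla\hat E-\nabla E=-\frac{\nabla(\hat f-f)}{\beta\hat f}-\frac{\hat f-f}{\hat f}\,\nabla E .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $d_t=\|\bx^{(t)}-\hat\bx^{(t)}\|$. We prove by induction on $t\le L$ that
\[
d_t\le\epsilon\Lambda_t\qquad\text{and}\qquad E(\hat\bx^{(t)})\le E(\bx)+6/\beta .
\]
Both hold at $t=0$. Suppose they hold up to some $t<L$. For each $s\le t$ we then have $\hat\bx^{(s)}\in\B_1$, and Lemma~\ref{lem:err} applies there with $\gamma=\epsilon/6$. The gradient error $\be_s$ at $\hat\bx^{(s)}$ therefore has norm at most $\epsilon$. Hence $d_{t+1}\le ad_t+\eta\epsilon\le\epsilon\Lambda_{t+1}\le1$.

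It remains to bound the energy. If $\beta\le4$, Lemma~\ref{lem:land} gives
\[
E(\hat\bx^{(t+1)})\le E(\bx^{(t+1)})+d_{t+1}+\tfrac12d_{t+1}^2\le E(\bx)+\tfrac32\le E(\bx)+6/\beta .
\]
If $\beta>4$, Lemma~\ref{lem:err} gives $\|\be_s\|^2\le\frac29\epsilon^2(1/\beta+\|\nabla E(\hat\bx^{(s)})\|^2)$. By \eqref{eq:descent}, each step raises $E$ by at most $\eta\epsilon^2/\beta$. In this case $\eta L\le\Lambda_L$, so the total rise is at most $1/\beta$.
\end{proof}

\subsection{Details for Theorem~\ref{thm:markov}}

Let $Q$ be reversible for $\pi$. Then $P=Q^2$ is also reversible, and its spectrum on $L^2(\pi)$ lies in $[0,1]$. For complex $z$, put $S_z=e^{-z(I-P)}$. We use the following known result, and recall its short proof in our setting.

\begin{lemma}[Liskevich and Perelmuter \cite{liskevich}]\label{lem:sector}
Let $2\le q<\infty$ and $|\arg z|\le\arccos(1-2/q)$. Then $\|S_zh\|_{L^q(\pi)}\le\|h\|_{L^q(\pi)}$ for every bounded complex function $h$.
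\end{lemma}

\begin{proof}
For $u\in\mathbb C$ let $j(u)=\bar u|u|^{q-2}$. If $\zeta\bar u/|u|=s+it$, then $\zeta$ times the derivative of $j$ at $u$ in the direction $\zeta$ equals
\[
|u|^{q-2}\bigl((q-1)s^2+t^2+i(q-2)st\bigr).
\]
This number lies in the convex cone $\Gamma$ of arguments at most $\arctan\frac{q-2}{2\sqrt{q-1}}=\arcsin(1-2/q)$ in absolute value. Integrating along a segment shows that $(u-u')(j(u)-j(u'))\in\Gamma$ for all $u,u'$. By reversibility, $\int j(g)\,(I-P)g\,d\pi\in\Gamma$ for every bounded $g$. For $g_t=S_{tz}h$ we conclude that
\[
\frac d{dt}\|g_t\|_q^q=-q\,\mathrm{Re}\Bigl(z\int j(g_t)\,(I-P)g_t\,d\pi\Bigr)\le0 .\qedhere
\]
\end{proof}

The next lemma says that a reversible chain changes slowly at late times, whether or not it has mixed.

\begin{lemma}\label{lem:smooth}
Let $p\ge1$, let $\rho\le e^p$ be a probability density with respect to $\pi$, and let $|h|\le1$. For every integer $n\ge3p$,
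\[
\|(I-P)P^nh\|_{L^2(\rho\pi)}\le C\frac{\sqrt p}n,
\qquad
\|(I-P)P^n\rho\|_{L^1(\pi)}\le C\frac{\sqrt p}n .
\]
\end{lemma}

\begin{proof}
Write $\|\cdot\|_\rho$ for the norm of $L^2(\rho\pi)$. If $z$ has argument $\theta$ with $0<|\theta|\le\pi/2$, apply Lemma~\ref{lem:sector} with $1/q=(1-\cos\theta)/2\le\theta^2/4$ to get
\begin{equation}\label{eq:Sz}
\|S_zh\|_\rho\le\|S_zh\|_{L^q(\rho\pi)}\le e^{p/q}\le e^{p\theta^2/4}.
\end{equation}
The final bound also holds for $\theta=0$, by continuity.

Now let $z=ne^{i\theta}$ with $|\theta|\le1$. On the circle of radius $n/(4\sqrt p)$ around $z$, all arguments have absolute value at most $|\theta|+1/(2\sqrt p)<\pi/2$. Since $\frac d{dz}S_z=-(I-P)S_z$, Cauchy's estimate and \eqref{eq:Sz} give $\|(I-P)S_zh\|_\rho\le5(\sqrt p/n)e^{p\theta^2/2}$. Using $e^{zP}=e^zS_z$, $\cos\theta\le1-\theta^2/3$ and $p\le n/3$, we obtain
\[
\|(I-P)e^{zP}h\|_\rho\le5\frac{\sqrt p}n\,e^{n-n\theta^2/6}\qquad(|\theta|\le1).
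\]
For $1<|\theta|\le\pi$, the spectral theorem bounds the same norm by $e^{p/2}e^{n\cos1}\le e^{3n/4}$. Cauchy's formula for the $n$th Taylor coefficient reads
\[
(I-P)P^nh=\frac{n!}{2\pi n^n}\int_{-\pi}^{\pi}e^{-in\theta}\,(I-P)e^{ne^{i\theta}P}h\;d\theta .
\]
As $n!\le e\sqrt n\,(n/e)^n$, its norm is at most $C\sqrt n\,(\sqrt p\,n^{-3/2}+e^{-n/4})\le C\sqrt p/n$.

The second claim follows by duality, because $\int h\,(I-P)P^n\rho\,d\pi=\int\rho\,(I-P)P^nh\,d\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
We may assume that $\epsilon\le1$.

\emph{Step 1: interpolation.} For $s\in[0,1]$, let $Q_s(x,dy)$ be $e^{sv(x,y)}Q(x,dy)$ normalized to have mass one. This kernel is reversible, with edge measure $\nu_s\propto e^{sv}\nu$ and marginal $\pi_s\ge e^{-2}\pi$. Also $Q_0=Q$, and $Q_1=\hat Q$ almost everywhere. With $p=\lceil2+\log M\rceil$ we have $\pi_{\rm in}\le e^p\pi_s$. It suffices to show that
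\begin{equation}\label{eq:goal}
\Bigl|\frac d{ds}\,\pi_{\rm in}Q_s^Lh\Bigr|\le C\epsilon\sqrt p
\qquad\text{for all $s$, all $L$ and all real $h$ with $|h|\le1$.}
\end{equation}

Fix $s$ and drop it from the notation. Let $(X,X')\sim\nu$, an exchangeable pair, and write $v=v(X,X')$. Define
\[
\rho_r=Q^r\frac{d\pi_{\rm in}}{d\pi},\qquad h_r=Q^{L-r}h,\qquad d_r=h_{r+1}(X')-h_r(X).
\]
By reversibility, $\rho_r$ is the density of $\pi_{\rm in}Q^r$. We have $\rho_r\le e^p$ and $|h_r|\le1$. For bounded $g$, the derivative of $Q_sg(x)$ in $s$ is $\int v(x,y)\,(g(y)-Qg(x))\,Q(x,dy)$. By the product rule, the derivative in \eqref{eq:goal} therefore equals
\[
\sum_{r=0}^{L-1}J_r,\qquad J_r=\EE[v\,\rho_r(X)\,d_r].
\]

\emph{Step 2: two telescoping sums.} Let $V_r=\EE[\rho_r(X)d_r^2]$. Since $h_r=Qh_{r+1}$, we have $V_r=\int\rho_{r+1}h_{r+1}^2\,d\pi-\int\rho_rh_r^2\,d\pi$. Hence
\begin{equation}\label{eq:var}
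\sum_rV_r\le1 .
\end{equation}
Next let $A_r=\rho_r(X)$ and $B_r=\rho_{r+1}(X')=\EE[A_r\mid X']$. Both are probability densities with respect to $\nu$. Put $H_r=\int\rho_r\log\rho_r\,d\pi\in[0,p]$. Relative entropy dominates the squared Hellinger distance, so, with the convention $0/0=0$,
\[
\EE\frac{(A_r-B_r)^2}{A_r+B_r}\le2\,\EE\bigl(\sqrt{A_r}-\sqrt{B_r}\bigr)^2\le2\,\EE\Bigl[A_r\log\frac{A_r}{B_r}\Bigr]=2(H_r-H_{r+1}).
\]
Therefore
\begin{equation}\label{eq:ent}
\sum_r\EE\frac{(A_r-B_r)^2}{A_r+B_r}\le2p .
\end{equation}

\emph{Step 3: pairing consecutive layers.} We have $|J_r|\le\epsilon\sqrt{V_r}$, so by \eqref{eq:var} any $m$ of the terms $J_r$ contribute at most $\epsilon\sqrt m$. This proves \eqref{eq:goal} for $L\le40p$.

For $L>40p$, let $\mathcal I$ be the set of even $r$ with $0\le r\le L-2-6p$. The pairs $\{r,r+1\}$ with $r\in\mathcal I$ cover all but at most $6p+1$ indices, and the uncovered indices contribute at most $C\epsilon\sqrt p$. For $r\in\mathcal I$ put
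\[
g_r=h_{r+2}-h_r=(I-P)Q^{L-r-2}h,\qquad n_r=\lfloor(L-r-2)/2\rfloor\ge3p .
\]
Apply Lemma~\ref{lem:smooth} to $h$ or to $Qh$, according to the parity of $L$. The integers $n_r$ are distinct, so
\begin{equation}\label{eq:g}
\|g_r\|_{L^2(\rho_r\pi)}\le C\frac{\sqrt p}{n_r},
\qquad
\sum_{r\in\mathcal I}\|g_r\|_{L^2(\rho_r\pi)}^2\le C .
\end{equation}
Exchanging $X$ and $X'$ leaves $v$ unchanged, turns $\rho_{r+1}(X)$ into $B_r$, and turns $d_{r+1}$ into $g_r(X)-d_r$. Thus
\[
J_{r+1}=\EE[vB_r(g_r(X)-d_r)],\qquad V_{r+1}=\EE[B_r(g_r(X)-d_r)^2],
\]
and consequently
\begin{equation}\label{eq:pair}
J_r+J_{r+1}=\EE\bigl[v\,(A_r-B_r)(d_r-g_r(X))\bigr]+\EE\bigl[v\,\rho_r(X)g_r(X)\bigr].
\end{equation}

\emph{Step 4: the first term of \eqref{eq:pair}.} We have
\[
\EE\bigl[(A_r+B_r)(d_r-g_r(X))^2\bigr]\le2V_r+2\|g_r\|^2_{L^2(\rho_r\pi)}+V_{r+1}.
\]
By \eqref{eq:var} and \eqref{eq:g}, the sum of these quantities over $\mathcal I$ is at most $C$. By the Cauchy--Schwarz inequality and \eqref{eq:ent}, the first terms sum to at most $C\epsilon\sqrt p$ in absolute value.

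\emph{Step 5: the second term of \eqref{eq:pair}.} If $r\le L/2$, then $n_r\ge L/8$, and \eqref{eq:g} bounds the term by $C\epsilon\sqrt p/L$. These terms sum to at most $C\epsilon\sqrt p$. Let $r_0,r_0+2,\dots,r_1$ be the elements of $\mathcal I$ above $L/2$. Summation by parts over these indices gives
\[
\sum_r\rho_r(h_{r+2}-h_r)=\rho_{r_1+2}h_{r_1+2}-\rho_{r_0}h_{r_0}+\sum_r(\rho_r-\rho_{r+2})h_{r+2}.
\]
Each boundary term has norm at most one in $L^1(\pi)$. Also $\rho_r-\rho_{r+2}=(I-P)P^{r/2}\rho_0$ with $r/2>L/4\ge3p$, so Lemma~\ref{lem:smooth} bounds its $L^1(\pi)$ norm by $C\sqrt p/L$. The whole sum thus has $L^1(\pi)$ norm at most $C\sqrt p$. Since $|v|\le\epsilon$ and $v$ does not depend on $r$, these terms also contribute at most $C\epsilon\sqrt p$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Details for Theorem~\ref{thm:main}}

\subsubsection{Proof of Theorem~\ref{thm:main}}

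\begin{proof}
Let $U$ be the ball of radius $\tau$ around $\bx$, and let $\pi_{\rm in}$ be uniform on $U$. The hypothesis on $\tau$ implies $\tau\le1/\beta$, so $U\subset\B$. Together with $\|\nabla E\|\le2$, it also gives
\begin{equation}\label{eq:start}
\frac{\mathrm{vol}\,\B}{\mathrm{vol}\,U}\le(3/\tau)^D\le e^{1/(\beta\tau)},
\qquad f\ge e^{-2}f(\bx)\ \text{ on }U .
\end{equation}

\emph{Restricted chains.} Let $A$ be a measurable set with $U\subset A\subset\B$, and suppose that $\Delta/f\le\gamma\le1/2$ on $A$. Let $Q_A$ and $\hat Q_A$ be the two thermal layers, modified to reject every proposal outside $A$. We claim that
\begin{equation}\label{eq:restricted}
\sup_L\TV\bigl(\pi_{\rm in}Q_A^L,\pi_{\rm in}\hat Q_A^L\bigr)\le C\gamma\tau^{-3/2}.
\end{equation}

For $\by\in A$ and $\by'\in\B$, Lemmas~\ref{lem:land} and~\ref{lem:err} give $\|\by'-\Phi(\by)\|\le3$ and $\|\hat\Phi(\by)-\Phi(\by)\|\le6\eta\gamma\le3$. The exponents of the two Gaussian densities at $\by'$ therefore differ by at most $54\eta\gamma/(2\sigma^2)\le14\gamma/\tau$. The logarithms of their normalizing constants on $\B$ differ by at most the same amount. Adding the error in the energy, we obtain
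\begin{equation}\label{eq:W}
\bigl|\log\hat W(\by,\by')-\log W(\by,\by')\bigr|\le30\gamma/\tau\qquad(\by\in A,\ \by'\in\B).
\end{equation}

Let $\pi$ have density proportional to $e^{-E/\tau}$ on $A$. Up to a common normalization, the edge measure of $Q_A$ has two parts. Off the diagonal it has the symmetric density
\[
\bigl(W(\by,\by')^{-1}+W(\by',\by)^{-1}\bigr)^{-1}.
\]
On the diagonal it has the following density with respect to $d\by$:
\[
\int_A\frac{W(\by,\by')^2}{W(\by,\by')+W(\by',\by)}\,d\by'+\int_{\B\setminus A}W(\by,\by')\,d\by' .
\]
The same formulas hold for $\hat Q_A$ with $\hat W$. By \eqref{eq:W}, Theorem~\ref{thm:markov} applies with $\epsilon=90\gamma/\tau$.

It remains to bound $M$. The weight $e^{-E/\tau}$ is proportional to $f^{1/(\beta\tau)}$, and $f\le1$. So \eqref{eq:start} gives $\pi_{\rm in}\le M\pi$ with
\[
\log M=\frac{3+\log(1/f(\bx))}{\beta\tau}\le\frac{3+\beta/2}{\beta\tau}\le\frac4\tau .
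\]
This proves \eqref{eq:restricted}.

\emph{Proof of \eqref{eq:main}.} Take $A=\B$, so that the restricted chains are the original ones. On $\B$ we have $f\ge e^{-\beta(1+1/\beta)^2/2}\ge e^{-(\beta+3)/2}$. Put $\gamma=e^{(\beta+3)/2}\Delta$. If $\gamma\le1/2$, apply \eqref{eq:restricted}. Otherwise \eqref{eq:main} is trivial for large enough $C$.

\emph{Proof of \eqref{eq:local}.} Take $A=\{\by\in\B:f(\by)\ge e^{-6}f(\bx)\}$ and $\gamma=e^6\Delta/f(\bx)$. Again we may assume $\gamma\le1/2$. Each unrestricted chain can be coupled to agree with its restriction until it first leaves $A$. By \eqref{eq:restricted}, it suffices to show that each unrestricted chain is outside $A$ at any given time with probability at most $e^{-1/(\beta\tau)}$.

Both $f$ and $\hat f$ are at least $\frac12e^{-2}f(\bx)$ on $U$, and at most $\frac32e^{-6}f(\bx)$ on $\B\setminus A$. The ratio of these levels is $3e^{-4}\le e^{-2}$. Let $w$ be $f^{1/(\beta\tau)}$ for \mrdam{} and $\max(\hat f,0)^{1/(\beta\tau)}$ for \drdam. The measure $w\,d\by$ on $\B$ is invariant for the corresponding chain. The initial density is at most $w/(\mathrm{vol}\,U\cdot\inf_Uw)$, so the same is true at every later time. The probability of being outside $A$ is therefore at most
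\[
\frac{\mathrm{vol}\,\B}{\mathrm{vol}\,U}\cdot\frac{\sup_{\B\setminus A}w}{\inf_Uw}\le e^{1/(\beta\tau)}e^{-2/(\beta\tau)}=e^{-1/(\beta\tau)} .\qedhere
\]
\end{proof}

\subsubsection{Binary neurons and the zero-temperature limit}

\begin{proof}[Proof of Corollary~\ref{cor:glauber}]
We may assume $\gamma=e^{\beta/2}\Delta\le1/2$, since otherwise the bound is trivial. The edge measures are given by the formulas above, with sums over neighbors in place of integrals and with $W(\by,\by')=e^{-E(\by)/\tau}/D$. Since $|\hat E-E|\le2\gamma/\beta$ on $\X$, Theorem~\ref{thm:markov} applies with $\epsilon=6\gamma/(\beta\tau)$. The energy varies by at most $1/2$ on $\X$, so a point mass satisfies $\log M\le D\log2+1/(2\tau)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
We use induction on the layer $t$, with all limits taken in probability. The case $t=0$ is clear. Suppose that the current state $\by$ tends to $\bx^{(t)}$. The noise-free trajectory lies in $\X$, hence in the interior of $\B$. So the proposal $\by'$ tends to $\bx^{(t+1)}$, and the Gaussian masses of $\B$ that normalize $q(\by,\cdot)$ and $q(\by',\cdot)$ tend to one.

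Let $\ell=\|\bx^{(t+1)}-\bx^{(t)}\|$. If $\ell=0$, acceptance and rejection lead to the same limit. Otherwise, \eqref{eq:descent} and $\|\bx^{(t)}-\bx^{(t+2)}\|\le(1+a)\ell$ give
\[
\tau\log\frac{W(\by',\by)}{W(\by,\by')}\ \longrightarrow\
E(\bx^{(t)})-E(\bx^{(t+1)})-\frac{\|\bx^{(t)}-\bx^{(t+2)}\|^2}{4(1+a)^2\eta}
\ \ge\ \frac{\ell^2}{2\eta}-\frac{\ell^2}{4\eta}>0 .
\]
Hence the proposal is accepted with probability tending to one.
\end{proof}

\subsection{Details for the lower bounds}

Both $f$ and $\hat f$ depend only on the differences $\by-\bxi^\mu$, so we may translate $\X$ to be centered at the origin.

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
By symmetry, take the memories to be $\pm\bu/2$ with $\bu=(1,\dots,1)/\sqrt D$. Then
\[
\ip\bu{\Phi(\by)}=\phi(\ip\bu\by),\qquad\phi(s)=(1-\eta)s+\tfrac\eta2\tanh(\beta s/2).
\]
The function $\phi$ is odd. For $s>0$, the inequality $\tanh t\ge t/(1+t)$ gives $1/\phi(s)\le(1/s+\beta/2)/a$. Iterating,
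\begin{equation}\label{eq:expand}
\phi^{j}(s)\ge\Bigl(\frac1{a^js}+\frac{\beta}{2(a-1)}\Bigr)^{-1}.
\end{equation}

We next find a query on the hyperplane $\bu^\perp$ that \drdam{} pushes off it. Let $V$ be the set of vectors $(\mathbf w,-\mathbf w)/(4\sqrt D)$ with $\mathbf w\in\{\pm1\}^{\lfloor D/2\rfloor}$, padded with a zero if $D$ is odd. These vectors are orthogonal to $\bu$, lie in the interior of $\X$, and have a common norm $r\le1/4$. With $g_\alpha=\ip{\rf^\alpha}\bu$,
\[
\partial_\bu\hat f(\bx)=-\frac{\sqrt\beta}Y\sum_\alpha g_\alpha\cos(\sqrt\beta g_\alpha/2)\sin(\sqrt\beta\ip{\rf^\alpha}\bx).
\]
For $\bx\in V$, the sine factors are independent of the $g_\alpha$. As $Y\to\infty$, the vector $(\sqrt Y\partial_\bu\hat f(\bx))_{\bx\in V}$ therefore converges in law to a centered Gaussian with covariance $b\,e^{-\beta r^2}\sinh(\beta\ip\bx{\bx'})$, where $b=b(\beta)>0$.

The Taylor coefficients of $\sinh$ are nonnegative. So this covariance dominates, in the semidefinite order, that of $c_1\ip{\mathbf G}\bx$, where $\mathbf G\sim\mathcal N(0,I_D)$ and $c_1=c_1(\beta)>0$. By Anderson's inequality \cite{anderson}, enlarging the covariance of a centered Gaussian can only decrease the probability of a symmetric convex set. Moreover, $\max_V|\ip{\mathbf G}\bx|$ is $(8D)^{-1/2}$ times a sum of $\lfloor D/2\rfloor$ independent absolute standard Gaussians. It exceeds an absolute constant times $\sqrt D$ with probability at least $3/4$.

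By the law of large numbers, $\hat f(\bx)\to f(\bx)>0$ and $\nabla\hat E(\bx)\to\bx$ for each $\bx\in V$. Also $\hat f\le1$. Thus for large $Y$, with probability at least $1/2$, some $\bx\in V$ satisfies
\[
\by:=\hat\Phi(\bx)\in\X,\qquad
s:=|\ip\bu\by|=\frac{\eta|\partial_\bu\hat f(\bx)|}{\beta\hat f(\bx)}\ge c_2(\beta)\,\eta\sqrt{D/Y}.
\]
Now $\hat\Phi^L(\bx)=\hat\Phi^{L-1}(\by)$, whereas $\Phi^L(\bx)$ and $\Phi^{L-1}(\by)$ differ by $\phi^{L-1}(s)$ in the direction $\bu$. So either the query $\bx$ at depth $L$, or the query $\by$ at depth $L-1$, has divergence at least $\phi^{L-1}(s)/2$. The claim follows from \eqref{eq:expand} and $\Lambda_L\le\eta a^L/(a-1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ring}]
Store the vertices of a regular $K$-gon of radius $1/\sqrt8$ centered at the origin, with $K\ge4$ even. Write $\partial_\theta$ for the angular derivative. As $K\to\infty$, $f$ converges in $C^1(\B_1)$ to a rotation-invariant function. Given $Y$, we can therefore choose $K$ so that $|\partial_\theta f|\le1/Y$ on $\B_1$. The constants $r_0,c_1,C_2,c$ below depend only on $\beta$.

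\emph{The exact trajectory.} We use the following theorem of \cite{absil}. If $E$ is real analytic, then a bounded gradient descent sequence converges provided that $E(\bx^{(t)})-E(\bx^{(t+1)})\ge\kappa\|\nabla E(\bx^{(t)})\|\,\|\bx^{(t+1)}-\bx^{(t)}\|$ for some fixed $\kappa>0$. By \eqref{eq:descent} this holds with $\kappa=1/2$, so $\bx^{(t)}\to\bz$ for some $\bz\in\X$.

The Jacobian of $\Phi$ is positive definite everywhere, so $\Phi$ is injective. As $\Phi(0)=0$, a nonzero query never reaches $0$. The Jacobian at $0$ is $(1+\eta(\beta/16-1))I$, and the second derivatives of $\Phi$ are at most $C\eta\beta^2$. Hence there is $r_0>0$ such that $\|\Phi(\by)\|>\|\by\|$ whenever $0<\|\by\|<r_0$. It follows that $\|\bz\|\ge r_0$.

\emph{The approximate energy near $\bz$.} The memories are symmetric about the origin, so $\partial_\theta\hat f(\by)$ is the average of $Y$ independent copies of
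\[
-\sqrt\beta\,\chi(\rf)\ip\rf{\by^\perp}\sin(\sqrt\beta\ip\rf\by),
\qquad\chi(\rf)=\frac1K\sum_\mu\cos(\sqrt\beta\ip\rf{\bxi^\mu}),
\]
where $\by^\perp$ is $\by$ rotated by a right angle. We have $|\chi|\le1$, and $\chi\ge1/2$ when $\|\rf\|\le\beta^{-1/2}$. At $\by=\bz$, this variable thus has second moment bounded below and third absolute moment bounded above, uniformly in $K$ and in $r_0\le\|\bz\|\le1/2$. Its mean has absolute value at most $1/Y$.

Put $Z=\sqrt Y\,\partial_\theta(\hat f-f)$. For large $Y$ we have three estimates.
\begin{itemize}
\item By the Berry--Esseen theorem, $|Z(\bz)|\ge c_1$ with probability at least $3/4$.
\item The derivatives of $Z$ of order at most three have uniformly bounded second moments on $\B_1$. By the planar Sobolev embedding $H^3\subset C^1$ and Markov's inequality, $Z$ is $C_2$-Lipschitz on $\B_1$ with probability at least $7/8$.
\item By Proposition~\ref{prop:rf}, $\hat f>0$ on $\B_1$ with probability at least $7/8$.
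\end{itemize}
All three hold together with probability at least $1/2$. Let $N$ be the closed disc of radius $c=\min\{r_0/2,\,c_1/(2C_2)\}$ around $\bz$. On $N$ we have $|Z|\ge c_1/2$, while $\sqrt Y|\partial_\theta f|\le Y^{-1/2}$. So for large $Y$, $\partial_\theta\hat E=-\partial_\theta\hat f/(\beta\hat f)$ has constant sign on $N$ and is bounded away from zero there.

Finally, $\ip{\by^\perp}{\hat\Phi(\by)}=-\eta\,\partial_\theta\hat E(\by)$. Each step of \drdam{} within $N$ therefore advances the polar angle in the same direction, by an amount bounded below. The disc $N$ lies in a sector of angle less than $\pi$, so the trajectory cannot remain in $N$ from some time on. Since $\bx^{(L)}\to\bz$, the claim follows.
\end{proof}

\end{document}
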